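\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sig}{\mathcal{L}}
\newcommand{\Var}{\mathcal{V}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ue}{\equiv_u}
\newcommand{\mn}{{\sim}}
\newcommand{\Dia}{\Diamond}
\newcommand{\To}{\Rightarrow}
\newcommand{\Iff}{\Leftrightarrow}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Rul}{\mathrm{Rule}}
\newcommand{\rfin}{\mathrm{fin}}
\newcommand{\rcnt}{\mathrm{cnt}}
\newcommand{\rall}{\mathrm{all}}
\newcommand{\rinf}{\mathrm{inf}}
\newcommand{\SOV}{\mathrm{Val}_2}
\newcommand{\SOA}{\mathrm{Th}_2(\N)}
\newcommand{\Pair}{\mathit{Pair}}
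\newcommand{\pout}{\mathsf{out}}
\newcommand{\psome}{\mathsf{some}}
\newcommand{\pmany}{\mathsf{many}}
\newcommand{\pall}{\mathsf{all}}
\newcommand{\pyes}{\mathsf{yes}}
\newcommand{\pno}{\mathsf{no}}
\newcommand{\pex}{\mathsf{ex}}
\newcommand{\good}{\mathsf{good}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\ext}{\mathrm{ext}}

\title{Schematic Laws of Uniform Equivalence for Propositional Theories of
Arbitrary Size Are as Hard as Second-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fink characterized uniform equivalence of possibly infinite theories by
there-closed countermodels in the logic of Here-and-There (HT). He asked
whether a logic that expresses countermodels directly would be a better tool
for studying it. We determine the limits of this approach. We consider
inference rules whose terms combine theory variables by the connectives of HT,
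whose premises assert uniform equivalence or monotonicity of terms, and whose
conclusion is a uniform equivalence. Soundness of such rules is
$\Pi^0_1$-complete for propositional theories over finite signatures,
$\Pi^1_2$-complete over countable signatures, and many-one equivalent to
validity in full second-order logic over arbitrary signatures. Hence none of
these settings has a sound and complete effective calculus, and one particular
rule is sound for all theories if and only if the continuum hypothesis holds.
We also classify the schematic laws of HT extended by a connective for
there-closed countermodels, at every nesting depth. For countable theories,
depth one is coNP-complete and depth $d\geq 2$ is $\Pi^1_d$-complete. If the
variables range over infinitary formulas instead of theories, laws and rules
are recursively enumerable. The lower bounds for laws of theories also hold for
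finite, safe, function-free programs over domains of the corresponding size.

\medskip\noindent
\textbf{Keywords:} answer-set programming, uniform equivalence, countermodels,
second-order logic, Medvedev frames.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Answer-Set Programming (ASP), replacing one part of a program by another
requires more than equality of answer sets. Strong equivalence demands the same
answer sets after the addition of any program, and uniform equivalence demands
this after the addition of any set of facts. Strong equivalence coincides with
equivalence in the logic of Here-and-There (HT) \citep{LPV01}. This logic has
three truth values, so general principles about strong equivalence can be
checked mechanically and then applied to theories of any size.

Uniform equivalence is less well behaved. For finite programs it is determined
by the total and the maximal non-total HT-models, but for infinite programs
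this criterion fails \citep{EFW07}. \citet{Fink10} gave a characterization that
needs no finiteness assumption, using \emph{there-closed countermodels}. He
also showed that the countermodels of a theory are in general not the models of
any theory. His article ends with the question whether an extension of
intuitionistic logic that describes countermodels, or the related equivalence
interpretations, directly would be a more suitable apparatus for uniform
equivalence.

A natural task for such an apparatus is to establish principles that hold for
all theories. An example is the rule that two uniformly equivalent theories are
uniformly equivalent to their union. It is sound for finite theories and
unsound for countable ones. We ask how hard it is to tell the sound principles
from the unsound ones, and obtain the following results.

\begin{itemize}
\item We classify inference rules that derive a uniform equivalence from
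uniform equivalences and monotonicity assumptions. Their terms combine theory
variables by the usual connectives, including implication. Soundness is
$\Pi^0_1$-complete over finite signatures, $\Pi^1_2$-complete over countable
signatures, and equivalent to full second-order validity over arbitrary
signatures. The rules involve no new connective, so the lower bounds apply to
every formalism that can state them.

\item We extend HT by a connective $\sharp$ that defines the there-closed
countermodels of its argument, and classify the laws of this extension by
nesting depth. Depth one is coNP-complete. For countable theories, depth
$d\geq2$ is $\Pi^1_d$-complete, and the set of all laws is equivalent to true
second-order arithmetic. For arbitrary theories, depth two is already
equivalent to second-order validity.

\item We show that laws and rules become recursively enumerable, though still
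undecidable, if the variables range over the \emph{larger} class of infinitary
formulas.

\item We transfer the lower bounds for laws of theories to finite, safe,
function-free programs over domains of the corresponding size. We also give an
example showing that maximal models do not characterize uniform equivalence of
finite programs over infinite domains, contrary to Theorem~10 of
\citet{Fink10}.
\end{itemize}

The closest earlier work lies outside ASP. The non-total HT-interpretations
with a fixed there-world form a Boolean algebra with its top removed. These are
the Kripke frames of Medvedev's logic in the finite case and of Skvortsov's
logic in general. \citet{AK26} and \citet{Paw26} recently proved that
Medvedev's logic is $\Pi^0_1$-complete. The former also proved undecidability
of Skvortsov's logic, which is recursively axiomatizable \citep{Skv79}, and of
the modal counterparts of both logics. Through Lemma~\ref{lem:cube} below,
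their reductions give our lower bounds for laws of unbounded depth over finite
signatures and over infinitary formulas. We claim no novelty for these two
bounds.

Those results stay at the first level of the arithmetical hierarchy. Our main
contribution concerns infinite theories, for which Fink's characterization was
designed. A theory defines a topologically \emph{closed} set of
interpretations. We use this to simulate set quantifiers: finitely many axioms
provide a code for every finite subset of a domain, and compactness then
provides a code for every subset.

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:laws}
defines laws and rules, states the classification, and reduces it to a question
about modal formulas. Section~\ref{sec:encode} contains the main construction,
and Section~\ref{sec:complexity} completes the classification. Non-ground
programs are treated in Section~\ref{sec:lp}, and Section~\ref{sec:concl}
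concludes.

\section{Preliminaries}\label{sec:prelim}

We work in ZFC. The symbol $\subset$ denotes proper inclusion.

\subsection{Here-and-There and Uniform Equivalence}

A \emph{signature} $\sig$ is a set of atoms. Formulas are built from atoms and
$\bot$ by $\wedge$, $\vee$ and $\to$, with $\neg$, $\top$ and $\leftrightarrow$
defined as usual. A \emph{theory} is a set of formulas. \emph{Infinitary
formulas} also admit conjunctions and disjunctions of arbitrary sets of
formulas \citep{Tru12}. We identify a theory with its conjunction.

An \emph{HT-interpretation} is a pair $(X,Y)$ with $X\subseteq Y\subseteq\sig$.
It is \emph{total} if $X=Y$. It satisfies an atom $a$ if $a\in X$, it never
satisfies $\bot$, and it treats conjunctions and disjunctions classically.
Moreover,
\[
(X,Y)\models\phi\to\psi \quad\text{iff}\quad
(Z,Y)\models\phi \text{ implies } (Z,Y)\models\psi
\text{ for both } Z\in\{X,Y\}.
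\]
Whatever holds at $(X,Y)$ holds at $(Y,Y)$. We write $Y\models\phi$ for
$(Y,Y)\models\phi$. Then $(X,Y)\models\neg\neg\phi$ iff $Y\models\phi$. The set
$Y$ is an \emph{answer set} of $\phi$ if $Y\models\phi$ and no $(X,Y)$ with
$X\subset Y$ satisfies $\phi$.

Two infinitary formulas are \emph{uniformly equivalent}, $\phi\ue\psi$, if
$\phi\wedge\bigwedge X$ and $\psi\wedge\bigwedge X$ have the same answer sets
for every set $X$ of atoms. Atoms outside the signature make no difference
here. For theories, one may equivalently add \emph{factual} theories, in which
implication occurs only as negation \citep{PV04}. Let
\[
C_u(\phi)=\{(X,Y)\mid Y\models\phi,\text{ and }(X',Y)\not\models\phi
\text{ whenever } X\subseteq X'\subset Y\}.
\]
These are the there-closed interpretations of \citet{Fink10}, which coincide
with his closed equivalence interpretations. Clearly $(X,Y)\in C_u(\phi)$ iff
$Y$ is an answer set of $\phi\wedge\bigwedge X$. Thus $\phi\ue\psi$ iff
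$C_u(\phi)=C_u(\psi)$, which for theories is his Theorem~1.

We call $\phi$ \emph{monotone} if $(X,Y)\models\phi$ and
$X\subseteq X'\subseteq Y$ imply $(X',Y)\models\phi$. Factual theories are
monotone \citep[Lemma~5]{PV04}, and this is the property that allows them to
be added to uniformly equivalent theories.

\subsection{Second-Order Logic}

Vocabularies are finite and relational, arities are positive, and equality is
available. Second-order quantifiers range over all relations on a nonempty
domain. A sentence is \emph{monadic} if its second-order variables are set
variables; its vocabulary is not restricted. A $\Pi^1_k$ sentence has $k$
alternating blocks of second-order quantifiers, the first one universal,
followed by a first-order formula. Every second-order sentence is effectively
equivalent to such a sentence for some $k$. We write $\SOV$ for the set of
valid second-order sentences and $\SOA$ for the set of true sentences of
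second-order arithmetic.

We use the following classical facts; see \citet{BGG97} and \citet{Sha91}.
\begin{enumerate}
\item[(F1)] For first-order sentences, finite satisfiability and
unsatisfiability are both $\Sigma^0_1$-complete.
\item[(F2)] Every first-order formula is effectively equivalent to one of the
form $\exists\bar R\,\forall\bar x\,\exists\bar y\,\beta$, where $\bar R$ are
relation variables and $\beta$ is quantifier-free.
\item[(F3)] A $\Pi^1_1$ sentence characterizes the standard model of arithmetic
up to isomorphism. For $d\ge1$, the set of true $\Sigma^1_d$ sentences of
arithmetic is $\Sigma^1_d$-complete.
\item[(F4)] From a second-order sentence one can compute an equisatisfiable
$\Pi^1_1$ sentence over a larger vocabulary \citep{Hin55,Mon65}.
\item[(F5)] There is a second-order sentence that is satisfiable iff the
continuum hypothesis fails.
\end{enumerate}

For $k\geq3$, call a monadic sentence \emph{$k$-normal} if it is prenex with
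$k$ alternating quantifier blocks, the first block is universal, and the last
block consists of individual variables. Vacuous quantifiers may be used as
padding. Let $\Pair$ be a $3$-normal first-order sentence saying that a new
ternary relation is the graph of an injective binary function on the domain.
Every infinite structure can be expanded to a model of $\Pair$.

\begin{lemma}\label{lem:normal}
From a $\Pi^1_k$ sentence $\psi$, $k\ge1$, one can compute a $(k+2)$-normal
sentence $\hat\psi$ that is equivalent to $\psi$ in all models of $\Pair$.
\end{lemma}

\begin{proof}
Apply (F2) to the first-order part if the last second-order block is
existential, and the dual of (F2) otherwise. Merge $\bar R$ into that block.
This leaves $k+2$ blocks. Iterated pairing codes $n$-tuples injectively by
elements, so every relation variable $R$ can be replaced by a set variable
$Z_R$. An atom $R(\bar x)$ becomes $z\in Z_R$, where $z$ is the code of
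$\bar x$. Quantify $z$ and the intermediate codes in the last block, guarded by
the pairing atoms that define them. Since codes exist and are unique, this is
correct for either kind of quantifier.
\end{proof}

\section{Laws and Rules of Uniform Equivalence}\label{sec:laws}

\subsection{A Connective for There-Closed Countermodels}

\begin{definition}
A \emph{schema} is built from variables $p,q,\dots$ and the constants $\bot$
and $\tau$ by $\wedge$, $\vee$, $\to$ and a unary connective $\sharp$. Its
\emph{depth} is the nesting depth of $\sharp$. A \emph{substitution} $\theta$
assigns to the variables theories, or infinitary formulas, over a common
signature. Satisfaction under $\theta$ extends the clauses of HT by
\begin{itemize}
\item $(X,Y)\models_\theta p$ iff $(X,Y)\models\theta(p)$;
\item $(X,Y)\models_\theta\tau$ iff $X=Y$;
\item $(X,Y)\models_\theta\sharp\phi$ iff $(Y,Y)\models_\theta\phi$ and
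$(X',Y)\not\models_\theta\phi$ whenever $X\subseteq X'\subset Y$.
\end{itemize}
A schema is \emph{valid under} $\theta$ if all HT-interpretations over the
signature satisfy it.
\end{definition}

The models of $\sharp p$ are thus exactly $C_u(\theta(p))$. The constant $\tau$
is equivalent to $\sharp\top$, and to the theory
$\{\neg\neg a\to a\mid a\in\sig\}$ used by \citet{Fink10}. Truth still persists
from $(X,Y)$ to $(Y,Y)$, so all principles of HT hold for schemata.

We consider four \emph{ranges} of substitutions: theories over finite
signatures ($\rfin$), theories over at most countable signatures ($\rcnt$),
theories over arbitrary signatures ($\rall$), and infinitary formulas over
arbitrary signatures ($\rinf$).

\begin{definition}
A schema is a \emph{law} for the range $r$ if it is valid under all
substitutions in $r$. The set of these laws is $\Law_r$, and $\Law^d_r$
consists of those of depth at most $d$.
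\end{definition}

Rules are formulated without $\sharp$ and $\tau$.

\begin{definition}
A \emph{term} is a schema without $\sharp$ and $\tau$. A \emph{rule} has
finitely many premises, each of the form ``$s\ue t$'' or ``$s$ is monotone'',
and a conclusion of the form ``$s\ue t$'', where $s,t$ are terms. It is
\emph{sound} for $r$ if every substitution in $r$ that makes the premises true
makes the conclusion true. The set of these rules is $\Rul_r$.
\end{definition}

If infinite theories are substituted into a term with implications, the result
is read as an infinitary formula.

\begin{example}\label{ex:union}
The rule ``from $p\ue q$ and monotonicity of $f$, infer
$p\wedge f\ue q\wedge f$'' is sound for all four ranges. The rule ``from
$p\ue q$, infer $p\wedge q\ue p$'' is sound for $\rfin$, since $p$ and $q$ then
share their maximal non-total models. A variant of an example of
\citet{EFW07} refutes it for $\rcnt$. Let $\sig=\{a_i\mid i\geq1\}$ and
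$\Gamma=\{\neg\neg a_i,\ a_{i+1}\to a_i\mid i\geq1\}$, and put
\[
\Gamma_0=\Gamma\cup\{a_i\to a_{i+1}\mid i\text{ odd}\},\qquad
\Gamma_1=\Gamma\cup\{a_1\}\cup\{a_i\to a_{i+1}\mid i\text{ even}\}.
\]
The non-total models are the pairs $(\{a_1,\dots,a_n\},\sig)$, with $n$ even
for $\Gamma_0$ and odd for $\Gamma_1$. Hence $\Gamma_0\ue\Gamma_1$. But $\sig$
is an answer set of $\Gamma_0\cup\Gamma_1$ and not of $\Gamma_0$. \qed
\end{example}

With strong equivalence in place of $\ue$, soundness would be in coNP and would
not depend on the range. Indeed, suppose the premises hold and $(X,Y)$
distinguishes the two sides of the conclusion. Replace each variable by $\top$
if it holds at $(X,Y)$, by $\bot$ if it fails at $(Y,Y)$, and by
$a\vee\neg a$ otherwise. All formulas over $\{a\}$ are monotone, so this is a
counterexample with one atom. Our main result shows how different uniform
equivalence is.

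\begin{theorem}\label{thm:main}
Each set in the following table is complete for the indicated class, or
many-one equivalent to the indicated set. Reductions are polynomial in the
first column and computable in the others.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|cccc}
r & \Law^1_r & \Rul_r & \Law^d_r\ (d\geq2) & \Law_r\\ \hline
\rfin & \mathrm{coNP} & \Pi^0_1 & \Pi^0_1 & \Pi^0_1\\
\rcnt & \mathrm{coNP} & \Pi^1_2 & \Pi^1_d & \SOA\\
\rall & \mathrm{coNP} & \SOV & \SOV & \SOV\\
\rinf & \mathrm{coNP} & \Sigma^0_1 & \Sigma^0_1 & \Sigma^0_1
\end{array}
\]
\end{theorem}

The proof is completed in Section~\ref{sec:complexity}.

\subsection{Characterizing Laws by means of Cubes}

It is convenient to describe $(X,Y)$ by the difference $Y\setminus X$, as in
the characterizations of equivalence by unfounded sets \citep{GSTW08}.

\emph{Modal formulas} are built from variables and $\bot$ by $\wedge$,
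classical negation $\mn$, and $\Dia$. We use $\vee$, $\To$, $\Iff$ and
$\Box=\mn\Dia\mn$ as classical abbreviations. Depth refers to the nesting of
$\Dia$, and formulas of depth zero are called \emph{Boolean}.

\begin{definition}
A \emph{cube} consists of a nonempty set $W$ and a family $K_p$ of points for
each variable $p$, where a \emph{point} is a nonempty subset of $W$. We put
$U\Vdash p$ iff $U\in K_p$, and $U\Vdash\Dia\mu$ iff $U'\Vdash\mu$ for some
point $U'\subseteq U$. The cube \emph{satisfies} $\mu$ if $W\Vdash\mu$.
\end{definition}

Give $2^W$ the product topology. It is compact, and its basic open sets are
\[
[F,G]=\{U\subseteq W\mid F\subseteq U,\ U\cap G=\emptyset\}
\qquad(F,G\subseteq W\text{ finite}).
\]
The points form a subspace. A cube is \emph{closed} if every $K_p$ is closed in
this subspace, that is, if $K_p\cup\{\emptyset\}$ is closed in $2^W$. For
$r=\rfin,\rcnt,\rall,\rinf$, an \emph{$r$-cube} is a finite cube, an at most
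countable closed cube, a closed cube, or an arbitrary cube, respectively. Size
always refers to $W$.

A substitution $\theta$ and a non-total $(X,Y)$ \emph{induce} the cube with
\[
W=Y\setminus X,\qquad K_p=\{U\mid (Y\setminus U,Y)\models\theta(p)\}.
\]
If $\theta$ assigns theories, this cube is closed, because each formula depends
on finitely many atoms.

Conversely, every closed cube is induced at $(\emptyset,W)$ by theories
$\Gamma_p$ over the signature $W$ with $W\models\Gamma_p$. To see this, write
the complement of $K_p\cup\{\emptyset\}$ as a union of sets $[F,G]$, where
necessarily $F\neq\emptyset$. Let $\Gamma_p$ consist of the corresponding
formulas
\begin{equation}\label{eq:realize}
\textstyle\bigwedge G\to\bigvee F.
\end{equation}
Such a formula fails at $(W\setminus U,W)$ exactly if $U\in[F,G]$. An arbitrary
cube is induced in the same way by infinitary formulas $\Gamma_p$: take $F=U$
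and $G=W\setminus U$ for each point $U\notin K_p$.

\begin{lemma}\label{lem:cube}
Let $r$ be a range.
\begin{enumerate}
\item[(a)] From a modal formula $\mu$ one can compute a schema $\lambda_\mu$ of
the same depth that fails at $(X,Y)$ under $\theta$ iff $(X,Y)$ is non-total
and the induced cube satisfies $\mu$. Hence $\lambda_\mu\in\Law_r$ iff no
$r$-cube satisfies $\mu$.
\item[(b)] From a schema $\phi$ and a truth assignment $c$ to its variables one
can compute in polynomial time a modal formula $\phi^c$ of no greater depth,
such that $\phi\notin\Law_r$ iff some $r$-cube satisfies $\mn\phi^c$ for
some~$c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $p^\circ=p\vee\tau$, $\bot^\circ=\tau$,
$(\mu\wedge\nu)^\circ=\mu^\circ\wedge\nu^\circ$,
$(\mn\mu)^\circ=\mu^\circ\to\tau$ and
$(\Dia\mu)^\circ=(\sharp\mu^\circ)\to\tau$. Every $\mu^\circ$ holds at total
interpretations. By induction, $(Y\setminus U,Y)\models_\theta\mu^\circ$ iff
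$U\Vdash\mu$, for every point $U$ of the induced cube. Take
$\lambda_\mu=(\mn\mu)^\circ$.

(b) Write $c\models\phi$ if $c$ satisfies $\phi$ classically after $\sharp$ is
erased and $\tau$ is replaced by $\top$. If $c\not\models\phi$, put
$\phi^c=\bot$. Otherwise let the translation commute with $\wedge$ and $\vee$,
and put
\[
p^c=p,\qquad \tau^c=\bot,\qquad (\psi\to\chi)^c=\psi^c\To\chi^c,\qquad
(\sharp\psi)^c=\mn\Dia\psi^c .
\]
Suppose $c$ records which $\theta(p)$ hold at $(Y,Y)$. By induction,
$(Y,Y)\models_\theta\phi$ iff $c\models\phi$, and
$(Y\setminus U,Y)\models_\theta\phi$ iff $U\Vdash\phi^c$. So a non-total
countermodel of $\phi$ induces a cube satisfying $\mn\phi^c$. A total
countermodel gives $\phi^c=\bot$, and then every cube satisfies $\mn\phi^c$.
Conversely, given a cube satisfying $\mn\phi^c$, let $\theta(p)$ be $\Gamma_p$
if $c\models p$ and $\bot$ otherwise. Variables of the second kind do not occur
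in $\phi^c$, so $\phi$ fails at $(\emptyset,W)$.
\end{proof}

\subsection{Relating Rules to Laws}

Call a modal formula \emph{flat} if it has the form
\begin{equation}\label{eq:flat}
\beta_0\ \wedge\ \bigwedge_{i=1}^m\Box(\beta_i\To\Dia\gamma_i)\ \wedge\
\bigwedge_{j=1}^n\Box(\Dia\delta_j\To\delta_j),
\end{equation}
where all $\beta_i,\gamma_i,\delta_j$ are Boolean. A conjunct $\Box\beta$ with
Boolean $\beta$ can be written as $\Box(\mn\beta\To\Dia\bot)$.

\begin{lemma}\label{lem:rules}
Let $r$ be a range.
\begin{enumerate}
\item[(a)] From a flat formula one can compute a rule that is sound for $r$ iff
no $r$-cube satisfies the formula.
\item[(b)] $\Rul_r$ is many-one reducible to $\Law^2_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a new variable $q$ and translate Boolean formulas into terms by
\[
\bot'=q,\quad p'=(p\wedge\neg\neg q)\vee q,\quad
(\beta\wedge\gamma)'=\beta'\wedge\gamma',\quad
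(\mn\beta)'=(\beta'\to q)\wedge\neg\neg q .
\]
By induction, $\beta'$ fails at $(X,Y)$ if $q$ fails at $(Y,Y)$, and it holds
at $(X,Y)$ if $q$ does. In the remaining case, $\beta'$ holds at $(X,Y)$ iff
$\beta$ is classically true under the truth values of the variables at $(X,Y)$.
The rule for (\ref{eq:flat}) has the premises
\[
\beta_i'\vee\gamma_i'\ue\gamma_i'\quad(1\le i\le m),\qquad
(\mn\delta_j)'\text{ is monotone}\quad(1\le j\le n),
\]
and the conclusion $\beta_0'\ue q$.

Let $\theta$ be a counterexample. The terms $q$ and $\beta_0'$ have the same
total models, and every model of $q$ is a model of $\beta_0'$. As they are not
uniformly equivalent, some interpretation satisfies $\sharp q$ but not
$\sharp\beta_0'$. Enlarging its first component gives a non-total $(X,Y)$
satisfying $\beta_0'$ and $\sharp q$. At all points of the induced cube we are
in the remaining case above, so each $\beta'$ is evaluated like $\beta$. Thus
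$\beta_0$ holds at $W$. The premises give
$\Dia(\beta_i\vee\gamma_i)\Iff\Dia\gamma_i$ and $\Dia\delta_j\To\delta_j$ at
every point. Hence the cube satisfies~(\ref{eq:flat}).

Conversely, given a cube satisfying (\ref{eq:flat}), put $\theta(p)=\Gamma_p$
and let $\theta(q)$ be the set $W$ of facts. The terms of the rule fail at
$(X,Y)$ if $Y\neq W$, hold at $(W,W)$, and are evaluated as in the cube at all
other interpretations. So the premises are true. The conclusion is false, since
$(\emptyset,W)$ satisfies $\sharp q$ but not $\sharp\beta_0'$.

(b) The schema $\boxdot\phi=\neg\neg\phi\wedge\sharp(\phi\to\tau)$ holds at
$(X,Y)$ iff $\phi$ holds at all $(X',Y)$ with $X\subseteq X'\subseteq Y$. The
statements ``$s\ue t$'' and ``$s$ is monotone'' amount to the validity of
$\sharp s\leftrightarrow\sharp t$ and of $s\to\boxdot s$, respectively. Let
$\pi$ be the conjunction of the schemata for the premises, and $\chi$ the
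schema for the conclusion. The schema $\boxdot\pi\to\chi$ has depth at most
two. If it is a law, the rule is sound.

Otherwise, some $(X_0,Y_0)$ satisfies $\boxdot\pi$ but not $\chi$ under some
$\theta$. Define $\theta'$ over the signature $W=Y_0\setminus X_0$ by
replacing, in each $\theta(p)$, the atoms of $X_0$ by $\top$, the atoms outside
$Y_0$ by $\bot$, and each $a\in W$ by $\neg\neg a\to a$. The last formula fails
at $(X,Y)$ iff $a\in Y\setminus X$. Induction on formulas and then on schemata
gives
\[
(X,Y)\models_{\theta'}\phi\quad\text{iff}\quad
(Y_0\setminus(Y\setminus X),Y_0)\models_\theta\phi .
\]
So $\pi$ is valid under $\theta'$, while $\chi$ fails at $(\emptyset,W)$. As
$\theta'$ is in the range $r$, the rule is unsound.
\end{proof}

\section{Encoding Second-Order Sentences}\label{sec:encode}

All lower bounds outside the first column of Theorem~\ref{thm:main} come from
the following result.

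\begin{theorem}\label{thm:encode}
From a monadic second-order sentence $\sigma$ one can compute a modal formula
$\sigma^*$ with the following properties.
\begin{enumerate}
\item[(a)] If $\sigma$ has a model with domain $D$, then $\sigma^*$ is
satisfied by a closed cube whose set $W$ consists of finitely many copies of
$D$.
\item[(b)] If a closed cube on $W$ satisfies $\sigma^*$, then $\sigma$ has a
model. This model is finite if $W$ is finite, and has at most $|W|$ elements
otherwise.
\item[(c)] If $\sigma$ is first-order and any cube satisfies $\sigma^*$, then
$\sigma$ has a model.
\item[(d)] If $\sigma$ is a conjunction of $(d+1)$-normal sentences, $d\geq2$,
then $\sigma^*$ has depth at most $d$. For $d=2$ it is effectively equivalent
to a flat formula.
\end{enumerate}
\end{theorem}

The idea is to reserve a separate part $W_v$ of $W$ for each variable $v$ of
$\sigma$. Initially this part contains codes for all possible values of $v$. A
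quantifier is simulated by a step to a subset, which shrinks this part to a
single code. The difficulty lies in (b): finitely many modal axioms must ensure
that \emph{every} subset of the domain has a code.

\subsection{The Construction}

Write $\sigma$ with $\neg$, $\wedge$ and quantifier blocks $\exists\bar v$,
reading $\forall\bar v$ as $\neg\exists\bar v\neg$. Assume that no variable is
quantified again within its own scope. Let $n\geq2$ bound the arities in
$\sigma$. Fix a finite set $\Var$ of variables that includes those of $\sigma$
and has at least $3n$ individual variables. It has no set variables if $\sigma$
is first-order, and at least two otherwise. Below, $x,y$ are individual
variables, $Z,Z'$ are set variables, and $v,w$ are arbitrary variables, all
from $\Var$. The letter $\alpha$ ranges over the atomic formulas $R(\bar x)$,
$x=y$ and $x\in Z$ in these variables. A formula $\exists\bar x\,\beta$ is
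\emph{simple} if $\bar x$ consists of individual variables and $\beta$ is
quantifier-free.

We use the following \emph{primitives}, each with a modal variable of its own.
\begin{itemize}
\item The \emph{closed} primitives are $\pall_v$ and $\psome_Z$. Each stands
for its variable.
\item The \emph{open} primitives are $\pout_v$, $\psome_x$, $\pmany_v$,
$\pyes_\alpha$, $\pno_\alpha$, and $\pex_{\eta,V}$ for the simple formulas
$\eta$ and sets $V\subseteq\Var$ needed below. Each stands for the negation of
its variable.
\end{itemize}
A cube is therefore closed iff the closed primitives define closed families and
the open primitives define open families. For $V\subseteq\Var$, abbreviate
\[
\good_v=\psome_v\wedge\mn\pmany_v,\qquad
\good_\alpha=\bigwedge_{v\text{ in }\alpha}\good_v,\qquad
\st_V=\bigwedge_{v\in V}\good_v\wedge\bigwedge_{v\in\Var\setminus V}\pall_v .
\]
The formula $\st_V$ describes the state in which the variables of $V$ have
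received values.

If $V$ contains the free variables of $\psi$ and none of its bound variables,
define $\psi^V$ by
\begin{gather*}
\alpha^V=\pyes_\alpha,\qquad (\neg\psi)^V=\mn\psi^V,\qquad
(\psi\wedge\chi)^V=\psi^V\wedge\chi^V,\\
(\exists\bar v\,\psi)^V=
\begin{cases}
\pex_{\exists\bar v\psi,\,V} & \text{if $\exists\bar v\,\psi$ is simple,}\\
\Dia(\st_{V\cup\bar v}\wedge\psi^{V\cup\bar v}) & \text{otherwise.}
\end{cases}
\end{gather*}
The first case only serves to save one level of depth. Let $\mathit{Ax}$ be the
conjunction of the following formulas.
\begin{enumerate}
\item[(A1)] $\Dia f\To f$, for every primitive $f$.
\item[(A2)] $\pout_v\vee\pout_w$, for $v\neq w$.
\item[(A3)] $f\To\Dia(f\wedge\mn\pout_v)$, for
$f\in\{\psome_v,\pmany_v,\pall_v\}$.
\item[(A4)] $\good_\alpha\To(\pyes_\alpha\Iff\mn\pno_\alpha)$.
\item[(A5)] $\good_x\To\pyes_{x=x}$ \ and \ $\st_\emptyset\To\Dia\good_x$.
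\item[(A6)] $\good_\alpha\wedge\good_{\alpha'}\wedge\pyes_{x=y}\To
(\pyes_\alpha\Iff\pyes_{\alpha'})$, where $x,y$ are distinct and $\alpha'$
results from $\alpha$ by replacing one occurrence of $x$ with $y$.
\item[(A7)] $\good_x\wedge\pall_y\To
\Dia(\good_x\wedge\good_y\wedge\pyes_{x=y})$, for distinct $x,y$.
\item[(A8)] $\st_\emptyset\To
\bigl(\exists Z\,\forall x\,\neg(x\in Z)\bigr)^\emptyset$.
\item[(A9)] $\st_{\{Z',y\}}\To\bigl(\exists Z\,\forall x\,
(x\in Z\leftrightarrow (x\in Z'\vee x=y))\bigr)^{\{Z',y\}}$, for distinct
$Z,Z'$ and distinct $x,y$.
\item[(A10)] For every $\pex_{\eta,V}$ occurring in $\sigma^\emptyset$, (A8) or
(A9), where $\eta=\exists\bar x\,\beta$:
\[
\st_{V\cup\bar x}\wedge\beta^{V\cup\bar x}\To\pex_{\eta,V}
\qquad\text{and}\qquad
\st_V\wedge\pex_{\eta,V}\To\Dia(\st_{V\cup\bar x}\wedge\beta^{V\cup\bar x}).
\]
\end{enumerate}
Finally, put
\[
\sigma^*=\st_\emptyset\wedge\sigma^\emptyset\wedge\Box\mathit{Ax}.
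\]

\begin{proof}[Proof of Theorem~\ref{thm:encode}(d)]
Each axiom is Boolean, or has the form $\beta\To\Dia\gamma$ or
$\Dia\delta\To\delta$ with Boolean $\beta,\gamma,\delta$. In a $(d+1)$-normal
sentence the last block is translated by a primitive, and every other block
adds one to the depth. Up to double negations, a $3$-normal sentence
$\forall\bar v\,\exists\bar w\,\forall\bar x\,\beta$ is translated into
\[
\Box\bigl(\st_{\bar v}\To\Dia(\st_{\bar v\cup\bar w}\wedge
\mn\pex_{\exists\bar x\neg\beta,\,\bar v\cup\bar w})\bigr).
\]
Both claims follow.
\end{proof}

\subsection{From Cubes to Structures}

Fix a cube satisfying $\sigma^*$. Closedness is not assumed until
Lemma~\ref{lem:sets}. All axioms hold at all points, so by (A1) every primitive
is preserved under supersets. We regard all primitives as false at $\emptyset$.

Let $W_v=\{u\in W\mid\{u\}\nVdash\pout_v\}$ and $U_v=U\cap W_v$. The sets $W_v$
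are pairwise disjoint by (A2). A point that falsifies $\pout_v$ is contained in
$W_v$, by (A1). Together with (A3), this gives
\begin{equation}\label{eq:local}
U\Vdash f\quad\text{iff}\quad U_v\Vdash f,
\qquad\text{for }f\in\{\psome_v,\pmany_v,\pall_v\}.
\end{equation}
Call a subset of $W_v$ a \emph{code} for $v$ if it satisfies $\good_v$, and a
\emph{stock} for $v$ if it satisfies $\pall_v$. Codes and stocks are nonempty.
The set $W_v$ is a stock, since $W\Vdash\st_\emptyset$. By (\ref{eq:local}),
$U\Vdash\st_V$ iff $U_v$ is a code for all $v\in V$ and a stock for all other
$v$.

Given a code $a_v$ for each variable $v$ of $\alpha$, say that
$\alpha[\bar a]$ \emph{holds} if $\bigcup_v a_v\Vdash\pyes_\alpha$.

\begin{lemma}\label{lem:atomic}
If $U\Vdash\good_\alpha$ and $U$ includes all the codes $a_v$, then
$U\Vdash\pyes_\alpha$ iff $\alpha[\bar a]$ holds. In particular, replacing a
code by a code contained in it does not change whether $\alpha[\bar a]$ holds.
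\end{lemma}

\begin{proof}
The point $\bigcup_v a_v$ satisfies $\good_\alpha$ by (\ref{eq:local}). By
(A4), it satisfies exactly one of $\pyes_\alpha$ and $\pno_\alpha$, and so does
$U$. By (A1) it is the same one.
\end{proof}

\begin{lemma}\label{lem:structure}
There are a structure $\A$ with domain $D$ and a map $\ext$, sending codes for
individual variables onto $D$ and codes for set variables to subsets of $D$,
such that:
\begin{enumerate}
\item[(i)] $\alpha[\bar a]$ holds iff $\alpha$ is true in $\A$ under the
assignment $v\mapsto\ext(a_v)$;
\item[(ii)] if $a'\subseteq a$ are codes, then $\ext(a')=\ext(a)$;
\item[(iii)] for every $d\in D$, every stock for an individual variable
includes a code $a$ with $\ext(a)=d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For codes $a,b$ for distinct individual variables $x,y$, write $a\approx b$ if
$(x=y)[a,b]$ holds. We evaluate the axioms at unions of codes and use
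Lemma~\ref{lem:atomic}. By (A5), and (A6) with $x=x$ as $\alpha$, the relation
$\approx$ is symmetric. By (A6) with $x=z$ as $\alpha$, it is transitive on
triples of codes for three distinct variables. Moreover:
\begin{quote}
$(*)$ If $a$ is a code for $x$ and $B$ is a stock for a different individual
variable $y$, then $a\approx b$ for some code $b\subseteq B$.
\end{quote}
Indeed, (A7) at $a\cup B$ yields codes $a'\subseteq a$ and $b\subseteq B$ with
$a'\approx b$, and then $a\approx b$ by Lemma~\ref{lem:atomic}.

Let $\simeq$ be the equivalence relation generated by $\approx$. We claim that
$a\simeq b$ implies $a\approx b$ if $a,b$ are codes for distinct variables.
Take a shortest chain $a=a_0\approx\dots\approx a_k=b$ and suppose $k\geq2$. No
three consecutive members belong to three distinct variables, so the chain
alternates between two variables. By $(*)$, choose a code $c$ for a third
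variable with $a_0\approx c$. Transitivity gives
$a_1\approx c,\dots,a_k\approx c$ in turn, and then $a_0\approx a_k$. This
contradicts $k\geq2$ and proves the claim.

Let $D$ be the set of $\simeq$-classes and $\ext(a)$ the class of $a$. By (A5),
$D$ is nonempty. The claim and (A5) give (i) for equations. Statement (iii)
follows from $(*)$, applied twice if the given code of $d$ belongs to the same
variable as the stock.

Next consider atoms $R(x_1,\dots,x_k)$ and $R(y_1,\dots,y_k)$, each with codes
for its variables, such that the codes in position $i$ have the same class
$d_i$. There are distinct variables $z_1,\dots,z_k$ occurring in neither atom,
since $\Var$ has at least $3n$ individual variables. Choose codes for them in
the classes $d_1,\dots,d_k$. By (A6), we can replace the arguments of either
atom by $z_1,\dots,z_k$, one position at a time, without changing its value. So
the two atoms have the same value. This defines $R$ on $D$ in accordance with
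(i). The same argument shows that, for a fixed code $c$ for $Z$, the value of
$(x\in Z)[a,c]$ depends only on $\ext(a)$. This defines $\ext(c)\subseteq D$
and completes (i).

For set variables, (ii) now follows from Lemma~\ref{lem:atomic}. For an
individual variable, choose $b\approx a$ by $(*)$. Then $b\approx a'$ by the
same lemma, so $a'\simeq a$.
\end{proof}

We call $a$ a code \emph{of} $\ext(a)$. A point $U\Vdash\st_V$ determines the
assignment $s_U(v)=\ext(U_v)$ on $V$. Call a variable \emph{full} if each of
its stocks includes a code of every element of $D$ or, for a set variable, of
every subset of $D$. Individual variables are full by (iii).

\begin{lemma}\label{lem:truth}
Let $\psi^V$ be one of the translations arising in the construction, and
suppose that all variables quantified in $\psi$ are full. If $U\Vdash\st_V$,
then $U\Vdash\psi^V$ iff $\A,s_U\models\psi$.
\end{lemma}

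\begin{proof}
We use induction on $\psi$. Atomic formulas are covered by
Lemmas~\ref{lem:atomic} and~\ref{lem:structure}(i), and the Boolean cases are
immediate. Let $\psi=\exists\bar v\,\chi$. Then $U\Vdash\psi^V$ iff
$U\Vdash\Dia(\st_{V\cup\bar v}\wedge\chi^{V\cup\bar v})$. If $\psi$ is simple,
this follows from (A10) and (A1), and otherwise it holds by definition.

If $U'\subseteq U$ witnesses this diamond, then $s_{U'}$ extends $s_U$ by
Lemma~\ref{lem:structure}(ii), and it satisfies $\chi$ by induction.
Conversely, let an extension of $s_U$ to $\bar v$ satisfy $\chi$. For each $v$
in $\bar v$, the stock $U_v$ includes a code of the value of $v$. Replacing
these stocks by these codes gives a point $U'\subseteq U$ satisfying
$\st_{V\cup\bar v}$. By induction it satisfies $\chi^{V\cup\bar v}$.
\end{proof}

The next lemma is where theories differ from infinitary formulas.

\begin{lemma}\label{lem:sets}
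If the cube is closed, then all set variables are full.
\end{lemma}

\begin{proof}
We first treat finite $S\subseteq D$. We show by induction on $|S|$, for all
set variables $Z$ at once, that every stock $B$ for $Z$ includes a code of $S$.

The point $B\cup\bigcup_{v\neq Z}W_v$ satisfies $\st_\emptyset$. By (A8), it
has a subset $U$ that satisfies $\st_{\{Z\}}$ and the translation of
$\forall x\,\neg(x\in Z)$. This formula quantifies only an individual variable,
so Lemma~\ref{lem:truth} applies and $U_Z\subseteq B$ is a code of $\emptyset$.

For $S\cup\{d\}$, take $Z'\neq Z$, a code $c'$ of $S$ for $Z'$, and a code $a$
of $d$ for $y$. The point
\[
c'\cup a\cup B\cup\bigcup_{v\notin\{Z,Z',y\}}W_v
\]
satisfies $\st_{\{Z',y\}}$. Let $U$ be a subset witnessing the diamond in (A9).
By Lemma~\ref{lem:structure}(ii), $s_U$ sends $Z'$ to $S$ and $y$ to $d$. By
Lemma~\ref{lem:truth}, $U_Z\subseteq B$ is a code of $S\cup\{d\}$.

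Now let $S\subseteq D$ be arbitrary. For finite $F\subseteq D$, put
\[
C_F=\{c\subseteq B\mid c\text{ is a code for $Z$ and }
\ext(c)\cap F=S\cap F\}.
\]
This family is nonempty, since it contains a code of $S\cap F$. We show that it
is closed in $2^B$. Fix an individual variable $x$ and, for each $d\in D$, a
code $a_d$ of $d$ for $x$. The map $c\mapsto c\cup a_d$ is continuous from
$2^B$ into the space of points. By (\ref{eq:local}), $c$ is a code iff
$c\cup a_d\Vdash\psome_Z\wedge\mn\pmany_Z$. If $c$ is a code, then by (A4)
\[
d\in\ext(c)\ \text{ iff }\ c\cup a_d\Vdash\mn\pno_{x\in Z},\qquad
d\notin\ext(c)\ \text{ iff }\ c\cup a_d\Vdash\mn\pyes_{x\in Z}.
\]
All three modal formulas define closed families of points. Thus $C_F$ is an
intersection of closed sets.

As $C_F\cap C_{F'}=C_{F\cup F'}$ and $2^B$ is compact, some $c$ lies in every
$C_F$. It is a code of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:encode}(b) and (c)]
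All variables are full: in (b) by Lemma~\ref{lem:sets}, and in (c) because
there are no set variables. Since $W\Vdash\st_\emptyset\wedge\sigma^\emptyset$,
Lemma~\ref{lem:truth} gives $\A\models\sigma$.

It remains to bound $|D|$ in (b). The family defined by $\psome_x$ is open, so
every code $a$ for $x$ has a finite nonempty subset satisfying $\psome_x$. By
(A1), this subset does not satisfy $\pmany_x$. It is therefore a code, and it
has the same value as $a$. So $|D|$ is at most the number of finite subsets of
$W$.
\end{proof}

\subsection{From Structures to Cubes}\label{sec:intended}

\begin{proof}[Proof of Theorem~\ref{thm:encode}(a)]
Let $\A\models\sigma$ have domain $D$. Let $W$ be the union of the sets
$W_x=\{x\}\times D$ and $W_Z=\{Z\}\times D\times\{0,1\}$, and write
$U_v=U\cap W_v$. Interpret the first group of primitives as follows:
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{ll}
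\pout_v: & U\not\subseteq W_v,\\
\pall_v: & W_v\subseteq U,\\
\psome_x: & |U_x|\geq1,\\
\pmany_x: & |U_x|\geq2,\\
\psome_Z: & \text{for every $d\in D$, $(Z,d,0)\in U$ or $(Z,d,1)\in U$},\\
\pmany_Z: & \text{for some $d\in D$, $(Z,d,0)\in U$ and $(Z,d,1)\in U$}.
\end{array}
\]
Thus $U\Vdash\good_x$ iff $U_x$ names exactly one element, and $U\Vdash\good_Z$
iff $U_Z$ describes the characteristic function of a subset of $D$. Call this
element or subset $s_U(v)$.

Let $\beta$ be quantifier-free with variables in $V$. Let $T(\beta,V)$ be the
family of points $U$ for which some assignment $s$ on $V$ satisfies $\beta$ in
$\A$ and has the following properties:
\begin{itemize}
\item $(x,s(x))\in U$ for all $x\in V$;
\item $(Z,s(x),b)\in U$ for all $x,Z\in V$, where $b=1$ if $s(x)\in s(Z)$ and
$b=0$ otherwise.
\end{itemize}
Interpret $\pyes_\alpha$ and $\pno_\alpha$ by $T(\alpha,V)$ and
$T(\neg\alpha,V)$, where $V$ is the set of variables of $\alpha$. Interpret
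$\pex_{\exists\bar x\beta,V}$ by $T(\beta,V\cup\bar x)$.

All these families are preserved under supersets, which is (A1). Membership in
the family of an open primitive is witnessed by a finite subset, so these
families are open. The families for $\pall_v$ and $\psome_Z$ are intersections
of conditions on one or two elements of $W$, so they are closed. Hence the cube
is closed. Axiom (A2) is clear, and $U_v$ is a witness for (A3).

Suppose $s$ witnesses $U\in T(\beta,V)$ and $U\Vdash\good_v$ for some $v\in V$.
If $v$ is an individual variable, then $s(v)=s_U(v)$. If $v$ is a set variable,
then $s(v)$ and $s_U(v)$ agree on all elements $s(x)$ with $x\in V$. In both
cases $s$ remains a witness when $s(v)$ is changed to $s_U(v)$. Consequently,
at a point $U\Vdash\good_\alpha$, the primitives $\pyes_\alpha$ and
$\pno_\alpha$ express truth and falsity of $\alpha$ under $s_U$. This gives
(A4)--(A7).

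For the first half of (A10), $s_U$ itself is a witness. For the second half, we
may assume that the witness $s$ extends $s_U$. Then shrink $U_x=W_x$ to
$\{(x,s(x))\}$ for each $x$ in $\bar x$.

Finally, the only stock for $v$ is $W_v$, and it includes a code of every
possible value. The induction of Lemma~\ref{lem:truth} therefore applies to
this cube; it does not use (A8) or (A9). These two axioms follow, because they
translate true statements about subsets of $D$. It also follows that
$W\Vdash\sigma^\emptyset$. Hence $W\Vdash\sigma^*$.
\end{proof}

\section{Complexity of Laws and Rules}\label{sec:complexity}

\subsection{Upper Bounds}

\begin{proposition}\label{prop:upper}
Consider satisfiability of modal formulas in $r$-cubes.
\begin{enumerate}
\item[(a)] At depth at most one, it is independent of $r$ and in NP.
\item[(b)] For $r=\rfin$, it is in $\Sigma^0_1$.
\item[(c)] For $r=\rcnt$ and depth at most $d$, $d\geq2$, it is expressed by a
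$\Sigma^1_d$ sentence of arithmetic that is computable from the formula.
\item[(d)] For $r=\rall$, it reduces to second-order satisfiability.
\item[(e)] For $r=\rinf$, it is in $\Pi^0_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The \emph{label} of a point is the set of variables true at it. Suppose a
cube satisfies $\mu$. Record the label of $W$, and the label of one witness for
each subformula $\Dia\beta$ true at $W$. Form a cube with one element for each
witness and two further elements. Give each witness singleton its recorded
label, and give all other points the label of $W$. The same subformulas of
$\mu$ hold at the largest point of the new cube. So $\mu$ is satisfied by a
finite cube, and the recorded labels form a certificate that can be checked in
polynomial time.

(b) Search through all finite cubes.

(c) We may assume $W\subseteq\N$. A real $\rho$ codes $W$ and, for each
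variable $p$, a list of basic open sets whose removal leaves $K_p$. Let $\beta$
be Boolean. The statement ``$U'$ is a point contained in $U$ and
$U'\Vdash\beta$'' is a Boolean combination of $\Pi^0_1$ conditions. So it has
the form $\exists m\,P(\rho,U,U',m)$ with $P$ in $\Pi^0_1$. By K\"onig's lemma,
$\exists U'\,P(\rho,U,U',m)$ is again $\Pi^0_1$. Hence truth of formulas of
depth at most one is arithmetical in $(\rho,U)$. By induction, truth of a
formula of depth $d\geq2$ is a Boolean combination of $\Sigma^1_{d-1}$
conditions. Quantifying $\rho$ existentially gives a $\Sigma^1_d$ sentence. All
steps are effective.

(d) Describe a closed cube by a set $W$ and, for each variable $p$, an index
set $I_p$ and relations $F_p,G_p\subseteq I_p\times W$ with finite sections.
The sections specify the basic open sets to be removed. Finiteness is
second-order definable, and $\Dia$ is a quantifier over subsets of $W$. So one
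second-order sentence says that these data describe a cube satisfying $\mu$.

(e) Interpret modal formulas on the nonzero elements of a nontrivial atomic
Boolean algebra with arbitrary unary predicates, reading $\Dia$ along $\leq$.
Truth at the top element is a first-order property of such a structure. By the
completeness theorem, it suffices to show that every $\mu$ true at the top of
such an algebra is satisfied by a cube. The converse is trivial.

Represent the algebra as a field $\mathcal B$ of subsets of its set $W$ of
atoms. It contains all singletons. For nonempty $b\in\mathcal B$, let $t(b)$ be
the set of subformulas of $\mu$ true at $b$. For a point $U\subseteq W$, put
\[
\Theta(U)=\{t(b)\mid b\in\mathcal B,\ \emptyset\neq b\subseteq U\}.
\]
This set is finite and nonempty. Taking a finite union of witnesses, we find a
nonempty $b_U\in\mathcal B$ with $b_U\subseteq U$ and $\Theta(b_U)=\Theta(U)$.
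Choose $b_U=U$ if $U\in\mathcal B$. Define a cube by putting $U\in K_p$ iff
$p\in t(b_U)$.

By induction, $U\Vdash\nu$ iff $\nu\in t(b_U)$ for all subformulas $\nu$ of
$\mu$. In the modal case, the sets $t(b_{U'})$ for points $U'\subseteq U$ are
exactly the members of $\Theta(U)=\Theta(b_U)$. So $U\Vdash\Dia\nu$ iff some
member of $\Theta(b_U)$ contains $\nu$, that is, iff $\Dia\nu\in t(b_U)$. In
particular $W\Vdash\mu$.
\end{proof}

Part (e) is a modal analogue of Skvortsov's axiomatizability theorem
\citep{Skv79}.

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemma~\ref{lem:cube}(b), Lemma~\ref{lem:rules}(b)
and Proposition~\ref{prop:upper}. At depth one we guess the assignment $c$, and
otherwise we take the disjunction of all $\mn\phi^c$. The first column is
coNP-hard, since for a term $s$ the schema $\neg\neg s$ is a law iff $s$ is a
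classical tautology.

Let $\sigma$ be a conjunction of $(d+1)$-normal sentences. By
Theorem~\ref{thm:encode}(d) and Lemma~\ref{lem:cube}(a), we can compute a
schema of depth at most $d$ that is a law for $r$ iff no $r$-cube satisfies
$\sigma^*$. For $d=2$, Lemma~\ref{lem:rules}(a) also gives a rule with this
property. It remains to choose $\sigma$ for each range.

\emph{Ranges $\rfin$ and $\rinf$.} Given a first-order sentence, apply (F2) and
treat $\bar R$ as relation symbols. After padding, this gives a $3$-normal
first-order sentence $\sigma$ with models on the same domains. By
Theorem~\ref{thm:encode}(a)--(c), a finite cube satisfies $\sigma^*$ iff
$\sigma$ has a finite model, and some cube satisfies $\sigma^*$ iff $\sigma$
has a model. Now apply (F1).

\emph{Range $\rcnt$.} Let $\exists S\,\psi$ be a $\Sigma^1_d$ sentence of
arithmetic, where $d\geq2$ and $\psi$ is $\Pi^1_{d-1}$. Treat $S$ as a relation
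symbol, and let $\chi$ be the characterizing sentence from (F3). By
Lemma~\ref{lem:normal},
\[
\sigma=\Pair\wedge\hat\chi\wedge\hat\psi
\]
is, after padding, a conjunction of $(d+1)$-normal sentences. It has a model
iff $\exists S\,\psi$ is true, and all its models are countable. By
Theorem~\ref{thm:encode}(a) and (b), a countable closed cube satisfies
$\sigma^*$ iff $\exists S\,\psi$ is true. So $\Law^d_\rcnt$ is $\Pi^1_d$-hard
and $\Rul_\rcnt$ is $\Pi^1_2$-hard. The construction is uniform in $d$.
Applying it to the negation of a given sentence reduces $\SOA$ to $\Law_\rcnt$.

\emph{Range $\rall$.} Given a second-order sentence, apply (F4) to its negation
and relativize the result to a new nonempty unary predicate. This gives a
$\Pi^1_1$ sentence $\psi$ that has no model if the given sentence is valid, and
has an infinite model otherwise. Take $\sigma=\Pair\wedge\hat\psi$, a
conjunction of $3$-normal sentences. By Theorem~\ref{thm:encode}(a) and (b), no
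closed cube satisfies $\sigma^*$ iff the given sentence is valid.
\end{proof}

\begin{corollary}\label{cor:ch}
For $r\in\{\rfin,\rcnt,\rall\}$, no effective calculus derives exactly the
rules in $\Rul_r$, or exactly the laws in $\Law_r$. Moreover, there is a rule
that is sound for all propositional theories iff the continuum hypothesis
holds.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, none of these sets is recursively enumerable. For
the second claim, apply the last reduction above to the negation of the
sentence in (F5).
\end{proof}

Counterexamples can also be forced to have very large signatures.

\begin{corollary}\label{cor:size}
Suppose a second-order sentence has an infinite model, and let $\kappa$ be the
least size of one. Then some schema is valid under all substitutions of
theories over fewer than $\kappa$ atoms, but fails for some theories over
$\kappa$ atoms.
\end{corollary}

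\begin{proof}
Write the sentence as a $\Pi^1_k$ sentence $\psi$, and let
$\sigma=\Pair\wedge\hat\psi\wedge\exists x\exists y\,\neg(x=y)$. The sizes of
the models of $\sigma$ are exactly the sizes of the infinite models of $\psi$.
By Theorem~\ref{thm:encode}(a) and (b), the least size of a closed cube
satisfying $\sigma^*$ is $\kappa$. Take the schema $\lambda_{\sigma^*}$ of
Lemma~\ref{lem:cube}(a), and use (\ref{eq:realize}) for the counterexample.
\end{proof}

\section{Non-ground Logic Programs}\label{sec:lp}

The counterexamples above use infinite theories, so one might hope that the
lower bounds disappear for theories obtained by grounding finite programs. We
show that they persist.

Programs in this section are finite disjunctive programs over a finite
function-free signature without equality. Negation may occur in bodies and
heads, as in \citet{Fink10}. A program is \emph{positive} if it has no
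negation, and \emph{safe} if every variable of a program rule occurs in its
positive body. A \emph{QHT-interpretation} $\langle I,J,K\rangle$ consists of
an interpretation $I$ of the constants on a universe and sets $J\subseteq K$ of
ground atoms over that universe. It satisfies a program iff $(J,K)$ is an
HT-model of the grounding determined by $I$. Schemata can therefore be
evaluated under substitutions of programs over a common signature, with $I$
fixed and $(J,K)$ in the role of $(X,Y)$.

\begin{theorem}\label{thm:lp}
Let $\sigma$ be a monadic second-order sentence and $\kappa$ an infinite
cardinal. The following are equivalent:
\begin{enumerate}
\item[(1)] $\sigma$ has a model of size less than $\kappa$;
\item[(2)] $\lambda_{\sigma^*}$ fails for some safe positive programs on a
universe of size less than $\kappa$;
\item[(3)] $\lambda_{\sigma^*}$ fails for some programs on a universe of size
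less than $\kappa$.
\end{enumerate}
Hence the lower bounds of Theorem~\ref{thm:main} for $\Law^d_r$ $(d\ge2)$ and
$\Law_r$, with $r=\rfin,\rcnt,\rall$, also hold for the laws of finite, safe,
positive, function-free programs over finite, at most countable, and arbitrary
universes, respectively.
\end{theorem}

\begin{proof}
Clearly (2) implies (3). Under (3), the groundings are theories over fewer than
$\kappa$ atoms. They induce a closed cube satisfying $\sigma^*$, and
Theorem~\ref{thm:encode}(b) gives (1).

Assume (1), and take the cube of Section~\ref{sec:intended} for a model with
domain $D$. Use $D$ as the universe. Regard $(x,d)$ and $(Z,d,b)$ as ground
atoms $P_x(d)$ and $P_{Z,b}(d)$. Then $W$ consists of all ground atoms of a
finite set $\mathcal P$ of unary predicates.

The family of each open primitive is a finite union of families of the form
\[
\{U\mid P_1(d_{i_1}),\dots,P_k(d_{i_k})\in U\text{ for some }\bar d\in Q\},
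\]
where $k\geq1$, $P_1,\dots,P_k\in\mathcal P$, and $Q$ is a relation on $D$. For
$T(\beta,V)$, take one such family for each choice of the bits $b$. Introduce a
predicate for each $Q$. The modal variable of the primitive defines the
complement of this union, and we substitute for it the program consisting of
the rules
\[
P_1(u_{i_1})\vee\dots\vee P_k(u_{i_k})\leftarrow Q(\bar u).
\]
Let $\mathit{dom}$ be a further predicate, standing for $D$. For $\pall_v$ and
for $\psome_Z$ we substitute, respectively, all rules
\[
P'(u')\leftarrow P(u),\mathit{dom}(u')
\qquad\text{and}\qquad
P'(u')\leftarrow P_{Z,0}(u),P_{Z,1}(u),\mathit{dom}(u'),
\]
where $P'$ ranges over $\mathcal P$ and $P$ over the predicates belonging to
$v$.

Let $J$ consist of the true ground atoms for $\mathit{dom}$ and the relations
$Q$, and let $K=J\cup W$. All the programs hold at $(K,K)$. At
$(K\setminus U,K)$ with $U$ a point, the programs for the open primitives hold
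exactly on the complements of their families. At such an interpretation some
atom of $W$ is false. So each of the last two programs holds iff none of its
ground bodies is true, which is the meaning of $\pall_v$ and of $\psome_Z$.
Thus $(J,K)$ induces the given cube, and $\lambda_{\sigma^*}$ fails there. This
proves (2). The final claim follows by choosing $\sigma$ as in the proof of
Theorem~\ref{thm:main}.
\end{proof}

Theorem~10 of \citet{Fink10} states that two finite programs are uniformly
equivalent under ordinary answer sets iff they have the same total and the same
maximal non-total extended Herbrand QHT-models. By way of his Theorem~9, the
same is claimed for open answer sets. The following example shows that these
statements fail when infinite universes are admitted. None of our results
relies on them.

\begin{example}\label{ex:chain}
Let $\Pi$ consist of
\[
e(x,y)\vee\neg e(x,y)\leftarrow,\qquad
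\leftarrow e(x,x),\qquad
\leftarrow e(x,y),e(y,z),\neg e(x,z),\qquad
\leftarrow\neg p(x).
\]
Obtain $\Pi_0$, $\Pi_1$ and $\Pi_2$ by adding, respectively,
\[
p(x)\leftarrow e(x,y),\qquad p(x)\leftarrow e(x,y),p(y),\qquad
p(x)\leftarrow e(x,y),p(z).
\]
The total models of all three programs are the strict partial orders $e$ with
$p$ true everywhere. A non-total model keeps $e$ and omits $p$ on a nonempty
set $U$. Let $M$ be the set of maximal elements of the order. For $\Pi_0$ the
condition on $U$ is $U\subseteq M$. For $\Pi_1$ it is that $U$ is upward
closed. For $\Pi_2$ it is that $U\subseteq M$ or $U$ is the universe.

An upward closed set with a non-maximal element $x$ properly includes the
nonempty upward closed set $\{y\mid e(x,y)\}$. So on every universe, the
maximal non-total models of both $\Pi_0$ and $\Pi_1$ are given by the
singletons $U\subseteq M$. Yet $(\N,<)$ yields an open answer set of $\Pi_0$
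and not of $\Pi_1$. Under ordinary answer sets, the facts
$\{e(i,j)\mid i<j\}$ separate the two programs.

Restricting ordinary uniform equivalence to finite additions, as is done for
Fink's Theorem~10, makes the other direction fail. All Herbrand universes are
then finite, so $M\neq\emptyset$. Every non-total model of $\Pi_0$ or $\Pi_2$
can then be enlarged to a non-total model of both, and the two programs are
uniformly equivalent. But on $(\N,<)$ the program $\Pi_2$ has a maximal
non-total model, given by $U=\N$, and $\Pi_0$ has none. \qed
\end{example}

\section{Conclusion}\label{sec:concl}

Operators that move between here-worlds have been used to describe equilibrium
models, in modal form by \citet{FHS14} and as operations on sets of
interpretations by \citet{ACPPV15}. The connective $\sharp$ is of the same
kind. \citet{LC07} discovered general conditions for strong equivalence by
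computer, using reductions to small signatures, and \citet{HLT15} showed how
finite proofs can justify transformations of infinitary formulas.
Theorem~\ref{thm:main} shows that for the rules of uniform equivalence
considered here, testing on finite signatures is neither decidable nor
sufficient. Complexity beyond the arithmetical hierarchy is familiar from
first-order circumscription \citep{Sch87}. In our setting the theories are
propositional, and the second-order strength comes from the compactness of
their sets of models.

For Fink's question, the outcome has two sides. There-closed countermodels are
captured by a simple extension of HT, which is coNP-complete when $\sharp$ is
not nested. Its laws for infinitary formulas can be enumerated, and all of them
hold for theories. However, no sound effective calculus yields all rules that
are sound for theories, whether the signatures are finite, countable or
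arbitrary.

Our hard rules use monotonicity premises and implications between theories. We
leave open the complexity of rules for infinite theories whose terms use only
union and disjunction. Also, theories are not closed under $\to$ and $\sharp$,
so we do not claim that $\Law_\rcnt$ and $\Law_\rall$ are closed under
substitution of schemata for variables. It would be interesting to know whether
their largest subsets with this closure property coincide with $\Law_\rinf$.

\end{document}
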